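# Sharp Bounds on Rényi Capacities and Error Exponents of Asymmetric Channels with Binary or Large Input Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp bounds between conditional Rényi entropies determine the extremes of Gallager's function $E_0$ under a uniform input. We ask whether these bounds survive when the input is optimized separately for each order, so that they apply to the true capacity and error exponents of every discrete memoryless channel. The answer depends on the number $n$ of inputs. For $n=2$, both bounds survive for all orders at least $1/2$. For $n=3$, both fail; in particular, an asymmetric channel can have a lower cutoff rate than every symmetric channel of the same capacity. Our main theorem shows that the lower bound on $E_0(\rho)$, $0<\rho\le1$, holds again for all $n\ge e^{12}$. For such $n$ and each capacity, this determines the least random coding exponent at every rate and the least reliability function above a critical rate. For $4\le n<e^{12}$, we obtain only a weaker explicit bound.

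## I. Introduction

The capacity of a channel says which rates are achievable, and its Rényi capacities govern how fast the error probability decays. For a distribution $P$ and a nonnegative vector $w$, write

$$M_\alpha(P,w)=\Big(\sum_xP_xw_x^\alpha\Big)^{1/\alpha},\qquad \operatorname{Ent}(P,w)=\sum_xP_xw_x\ln\frac{w_x}{M_1(P,w)}.$$

Let $W$ be a channel with finite alphabets and columns $W_y=(W(y|x))_x$. Sibson's mutual information [16] is

$$I_\alpha(P,W)=\frac{\alpha}{\alpha-1}\ln\sum_yM_\alpha(P,W_y),\qquad I_1(P,W)=\sum_y\operatorname{Ent}(P,W_y).$$

The Rényi capacity $C_\alpha(W)=\max_PI_\alpha(P,W)$ extends continuously to $\alpha\in(0,\infty]$, and $C=C_1$ is the Shannon capacity. Gallager's function and the random coding exponent [6] are

$$E_0(\rho,W)=\rho\,C_{1/(1+\rho)}(W),\qquad E_{\rm r}(R,W)=\max_{0\le\rho\le1}\{E_0(\rho,W)-\rho R\}.$$

The cutoff rate is $E_0(1,W)$. For $\rho>0$ and $\alpha=1/(1+\rho)$, the definition reads

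$$1-e^{-E_0(\rho,W)}=\max_Q\sum_y\big[M_1(Q,W_y)-M_\alpha(Q,W_y)\big].\tag{1}$$

These quantities are linked to Arimoto's conditional entropy $H_\alpha(X|Y)=\frac{\alpha}{1-\alpha}\ln\mathbb E\|P_{X|Y}(\cdot|Y)\|_\alpha$. If $X\sim\pi$ is the input and $Y$ the output, then [2]

$$H_\alpha(X)-H_\alpha(X|Y)=I_\alpha(P,W),\qquad P_x\propto\pi_x^\alpha .\tag{2}$$

How unreliable can a channel of given capacity and alphabet size be? Universal bounds, which are not sharp, go back to Blackwell, Breiman and Thomasian [3], Kotz [10], and Gallager [6, Problem 5.23]. Guillén i Fàbregas, Land and Martinez [7] showed that the binary symmetric channel (BSC) and the binary erasure channel (BEC) are extremal among *symmetric* binary-input channels. Alsan [1] treated binary channels under a *uniform input*. Sakai and Iwata [12], [13] found sharp bounds between two conditional Rényi entropies on $n$ letters. By (2), these give the extremes of $E_0$ for $n$ inputs, again under a uniform input [14]. For optimized inputs, Kesal [9] compared the capacity with the Bhattacharyya parameter of a binary channel, which is the pair of orders $(1/2,1)$.

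The obstacle in the general problem is that the two orders have different optimal inputs, so two Jensen gaps with different weights must be compared. Our results are arranged as follows.

- Section III treats binary inputs. Theorem 1 shows that the BSC and the BEC are extremal for every pair of Rényi capacities with orders in $[1/2,\infty]$.
- Section IV proves the key tool, a sharp two-weight entropy inequality for $n\ge e^{12}$ and orders in $[1/2,1)$ (Theorem 2).
- Section V treats $n$ inputs.
  - Theorem 3, the main result, gives the exact minimum of $E_0(\rho,W)$ at each capacity for $n\ge e^{12}$ and $0<\rho\le1$.
  - Theorem 4 gives a weaker closed-form bound for all $n\ge2$ and $\rho>0$.
  - Theorem 5 shows that the conclusion of Theorem 3 is false for $n=3$ and $\rho=1$, so some restriction on $n$ is necessary.

Section VI draws the consequences for error exponents. The threshold $e^{12}$ is not optimized, and we do not determine the worst channel for $3\le n<e^{12}$.

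## II. Extremal Channels $W_n[t,\eta]$ and Their Properties

Except in Section III and Appendix A, we write $\alpha=1/(1+\rho)$ and $\varepsilon=1-\alpha$, so that $\rho=\varepsilon/\alpha$. The uniform distribution on $n$ letters is $U$.

For $t\in[1/n,1]$, let $\boldsymbol v_n(t)=(t,\frac{1-t}{n-1},\dots,\frac{1-t}{n-1})$. The *errors-and-erasures channel* $W_n[t,\eta]$ erases with probability $\eta$. Otherwise it outputs the input letter with probability $t$, and each other letter with equal probability. Put

$$c_n(t)=\ln n-H(\boldsymbol v_n(t)),\qquad d_n(t)=1-n^{-\rho}\|\boldsymbol v_n(t)\|_\alpha .$$

The uniform input is optimal for this channel, so $C=(1-\eta)c_n(t)$ and $1-e^{-E_0}=(1-\eta)d_n(t)$.

**Lemma 1** ([13, Theorem 3 and Lemma 2]). *Let $n\ge3$ and $0<\rho\le1$. Among distributions on $n$ letters with Shannon entropy $H(\boldsymbol v_n(t))$, the vector $\boldsymbol v_n(t)$ has the largest $\ell_\alpha$-norm. As a function of the entropy, this norm is strictly concave on $[0,\chi]$ and strictly convex on $[\chi,\ln n]$, for some $\chi\in(0,\ln n)$.*

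Thus $d_n$, as a function of $c_n$, is first concave and then convex, and its slope is infinite at $t=1$. Hence $c_n/d_n$ strictly increases up to a point $t^*\in(1/n,1)$ and then strictly decreases. Define

$$k_n=\frac{c_n(t^*)}{d_n(t^*)},\qquad D_n(C)=\begin{cases}C/k_n,&0\le C\le c_n(t^*),\\ d_n(t),&C=c_n(t),\ t\ge t^*,\end{cases}\qquad E_n^*(\rho,C)=-\ln(1-D_n(C)).$$

The function $D_n$ is the convex envelope of this curve. Among the channels $W_n[t,\eta]$ of capacity $C>0$, the least value of $E_0(\rho,\cdot)$ is $E_n^*(\rho,C)$, and exactly one of them attains it. Lemma 1 and Jensen's inequality give the known bounds [12]

$$\operatorname{Ent}(U,w)\le k_n\big[M_1(U,w)-M_\alpha(U,w)\big],\tag{3}$$

$$H_\alpha(X|Y)\le G(H(X|Y)),\qquad G(\mu)=\ln n-\rho^{-1}E_n^*(\rho,\ln n-\mu),\tag{4}$$

for any $X$ with at most $n$ values. Note that $G$ is concave. For $\rho=1$, inequality (3) is the logarithmic Sobolev inequality of the complete graph [5, Appendix], where

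$$k_n=\frac{n\ln(n-1)}{n-2},\qquad t^*=\frac{n-1}{n}.\tag{5}$$

We shall often use

$$\vartheta(x)=\frac{x}{1-e^{-x}},\qquad S(u)=\frac{\sinh u}{u},\qquad \vartheta(\pm2u)=\frac{e^{\pm u}}{S(u)}.$$

The function $\vartheta$ is increasing and convex, with $\vartheta(0)=1$ and $\vartheta'(0)=1/2$. Moreover, $\vartheta(\ln u)=\int_0^1\frac{u\,d\theta}{1+\theta(u-1)}$ is concave in $u>0$.

**Lemma 2.** *If $\ln n\ge2$ and $0<\rho\le1$, then $\varepsilon k_n\ge\vartheta(\varepsilon(\ln n-2))$.*

*Proof of Lemma 2.* Put $x=\varepsilon\ln n$. Taking $t=1$ gives $\varepsilon k_n\ge\alpha\vartheta(x/\alpha)$. By convexity this is at least $\vartheta(x)-\varepsilon$, which is at least $\vartheta(x-2\varepsilon)$. ∎

## III. Sharp Bounds for Binary-Input Channels

Let $h_\alpha$ be the binary Rényi entropy function on $[0,1/2]$.

**Lemma 3.** *For $0<\alpha<\beta<\infty$, both different from $1$, the function $h_\beta\circ h_\alpha^{-1}$ is convex.*

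*Proof of Lemma 3.* Write $p/(1-p)=e^{-2x}$ with $x>0$. Then

$$-\frac{dh_\alpha}{dx}=\frac{\alpha\sinh((\alpha-1)x)}{(\alpha-1)\cosh x\,\cosh\alpha x}.$$

Its logarithmic derivative in $x$ is $(\alpha-1)\coth((\alpha-1)x)-\alpha\tanh\alpha x-\tanh x$. This decreases in $\alpha$, because $(y\coth y)'\le\tanh y\le(y\tanh y)'$ for $y\ge0$, while $(y\coth y)'\le0$ for $y\le0$. So $dh_\beta/dh_\alpha$ decreases in $x$, and therefore increases with the entropy. ∎

For $|\sigma|<1$, let $f_\sigma(\ell)=(\ell-\ell^{1-\sigma})/\sigma-\ell+1$, with $f_0(\ell)=\ell\ln\ell-\ell+1$.

**Lemma 4.** *Let $0<|\sigma|<1$, and let $(P_0,P_1)$ be a positive distribution. There are $a_0,a_1$ with $P_0a_0+P_1a_1=\vartheta(\sigma\ln2)$ such that*

$$\frac1\sigma\sum_xP_x\big[f_0(\ell_x)-a_xf_\sigma(\ell_x)\big]\ge0\quad\text{whenever }\ell\ge0,\ \sum_xP_x\ell_x=1.\tag{6}$$

The proof is in Appendix A.

**Theorem 1.** *Let $W$ be any binary-input channel, and let $1/2\le\alpha\le\beta\le\infty$. Choose a BSC and a BEC with the same $C_\alpha$ as $W$. Then*

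$$C_\beta(\mathrm{BEC})\le C_\beta(W)\le C_\beta(\mathrm{BSC}).$$

*Proof of Theorem 1.* For the upper bound, we may assume by continuity that Lemma 3 applies. Put $h=h_\beta\circ h_\alpha^{-1}$. For binary $X$ and these orders, [13, Theorem 6] states that $H_\beta(X|Y)\ge h(H_\alpha(X|Y))$. Choose $X$ so that (2) at order $\beta$ equals $C_\beta(W)$. Since $H_\alpha(X)-H_\alpha(X|Y)\le C_\alpha(W)$, and $h$ is convex and increasing,

$$C_\beta(W)\le h(H_\alpha(X))-h(H_\alpha(X|Y))\le h(\ln2)-h(\ln2-C_\alpha(W))=C_\beta(\mathrm{BSC}).$$

For the lower bound, put $\sigma=1-1/\alpha$ and $F=\sum_yM_\alpha(P,W_y)$, and define

$$\delta(\sigma)=\frac{e^{\sigma C_\alpha(W)}-1}{2^\sigma-1}=\max_P\frac{F-1}{2^\sigma-1}.$$

For a BEC, $\delta$ is the non-erasure probability at every order. It therefore suffices to show that the continuous function $\delta$ is nondecreasing on $[-1,1]$.

Assume that the rows of $W$ differ and no column vanishes. Fix $0<|\sigma|<1$ and an optimal $P$, which is positive. Write $M_y=M_\alpha(P,W_y)$ and $\ell_{xy}=(W(y|x)/M_y)^\alpha$. For both $x$, optimality gives $\sum_yM_y\ell_{xy}=F$, and normalization gives $\sum_yM_y\ell_{xy}^{1-\sigma}=1$. Hence $\sum_yM_yf_\sigma(\ell_{xy})=(F-1)/\sigma$ for both $x$. Also $\partial_\sigma M_y=M_y\sum_xP_xf_0(\ell_{xy})$. With $P$ fixed, Lemma 4 now gives

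$$\frac{\partial}{\partial\sigma}\frac{F-1}{2^\sigma-1}=\frac1{2^\sigma-1}\sum_{x,y}M_yP_x\big[f_0(\ell_{xy})-a_xf_\sigma(\ell_{xy})\big]\ge0 .$$

So the lower right derivative of $\delta$ is nonnegative for $0<|\sigma|<1$, which proves the claim. ∎

The restriction $\alpha\ge1/2$ cannot be dropped. Consider the Z-channel with columns $(\eta,0)$ and $(1-\eta,1)$. As $\eta\to0$, we have $\delta/\eta\to\max_p(p^{1/\alpha}-p)/(2^\sigma-1)$. This limit equals $1/2$ at $\alpha=1/2$ and exceeds $1/2$ for $\alpha<1/2$.

## IV. A Two-Weight Entropy Inequality

In this section we show that (3) extends to every input distribution when $n$ is large, provided the weight on the right may be chosen freely.

### A. Admissible Vectors

For $b\ge1$ and $\ell\ge0$, define

$$\tau=b-\varepsilon\ln\ell,\qquad\varphi(b,\ell)=\frac b\alpha\Big[\Big(\frac b\tau\Big)^{1/\rho}-1\Big],\qquad\Gamma(\tau)=\frac{\tau-1-\ln\tau}{\varepsilon},$$

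with $\varphi(b,0)=-b/\alpha$, and $\varphi=\infty$ if $\tau\le0$. Then $\varphi(b,1)=0$ and

$$\partial_\ell\varphi=\frac1\ell\Big(\frac b\tau\Big)^{1/\varepsilon}=e^{\Gamma(\tau)-\Gamma(b)}.\tag{7}$$

So $\varphi(b,\cdot)$ is strictly concave where $\tau>1$ and strictly convex where $0<\tau<1$. As a function of $b$, it is the perspective of a strictly convex function vanishing at zero. Where finite, it is therefore strictly decreasing in $b$ for $\ell\ne1$, and strictly convex in $b$ for $\ell\ne0,1$.

Let $L(P)$ be the set of vectors $\ell\ge0$ on $\operatorname{supp}P$ with $\sum_xP_x\ell_x=1$. Call $(b_x)$ *admissible* for $P$ if

$$\sum_xP_x\varphi(b_x,\ell_x)\le0\quad\text{for all }\ell\in L(P).\tag{8}$$

**Lemma 5.** *Let $\rho>0$.*

*(a) If $(b_x)$ is admissible, $B=\sum_xP_xb_x$, and $Q_x=P_xb_x/B$, then for all $w\ge0$,*

$$\operatorname{Ent}(P,w)\le\frac B\varepsilon\big[M_1(Q,w)-M_\alpha(Q,w)\big].$$

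*(b) If $0<p\le1$ and $b\ge\vartheta(\varepsilon\ln(1/p))$, then $\varphi(b,\ell)\le\ell-1$ for $0\le\ell\le1/p$.*

*Proof of Lemma 5.* (a) By continuity, assume $w>0$, and take $\ell=w/M_1(P,w)$. The reverse Hölder inequality and (8) give

$$M_1(Q,w)-\frac\varepsilon B\operatorname{Ent}(P,w)=\sum_xQ_xw_x\frac{\tau_x}{b_x}\ge M_\alpha(Q,w)\Big(\sum_xQ_x\Big(\frac{b_x}{\tau_x}\Big)^{1/\rho}\Big)^{-\rho}\ge M_\alpha(Q,w).$$

(b) It suffices to take $b=\vartheta(x)$ with $x=\varepsilon\ln(1/p)$. At $\ell=1/p$ we have $\tau=\vartheta(-x)$, so $\Gamma(\tau)=\Gamma(b)$. By (7), the slope is at least $1$ on $(0,1]$ and at most $1$ on $[1,1/p]$. ∎

### B. Critical Vectors

As in the one-weight problem [5], the stationarity equation has two roots. For $b>1$ and $\lambda\ge1$, the slope (7) equals $\lambda$ at two points $\ell_-\le1<\ell_+$. Their $\tau$-values satisfy $\tau_+<1<b\le\tau_-$ and

$$\Gamma(\tau_\pm)=\xi:=\Gamma(b)+\ln\lambda .\tag{9}$$

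Put $2u=\tau_--\tau_+$, which increases with $\xi$. Then $\tau_\pm=\vartheta(\mp2u)$ and $\ell_+/\ell_-=e^{2u/\varepsilon}$. Define the *index* $z$ of $(b,\lambda)$ by

$$\alpha z=\frac{\ell_+\tau_+-\ell_-\tau_-}{\ell_+-\ell_-}=\frac{\sinh(\alpha u/\varepsilon)}{S(u)\sinh(u/\varepsilon)}.\tag{10}$$

The index depends only on $\xi$. It strictly decreases from $1$ to $0$ as $\xi$ grows, and $\alpha z\le\tau_+$.

Let $\psi_\pm(b,\lambda)=\varphi(b,\ell_\pm)-\lambda(\ell_\pm-1)$. By (7), $\varphi(b,\ell_\pm)=(\lambda\ell_\pm\tau_\pm-b)/\alpha$, and direct calculation gives

$$\psi_--\psi_+=\lambda(\ell_+-\ell_-)(1-z),\qquad\partial_\lambda\psi_\pm=1-\ell_\pm,\tag{11}$$

$$\varepsilon b\,\partial_b\psi_\pm-\psi_\pm=b-\lambda-(b-1)\lambda\ell_\pm .\tag{12}$$

Fix $P$ and numbers $b_x>1$. Call $\ell\in L(P)$ *critical*, with *slope* $\lambda>1$ and *owner* $x$, if equality holds in (8), $\ell_x=\ell_+(b_x,\lambda)$, and $\ell_{x'}=\ell_-(b_{x'},\lambda)$ for all $x'\ne x$. Its index is that of $(b_x,\lambda)$. Define

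$$\Theta(z)=\frac43\Big(\ln\frac1z+1-\sqrt z\Big),\qquad\Phi(z)=\frac{z-1-\ln z}{\varepsilon}-\Theta(z).$$

**Lemma 6.** *A critical vector with owner $x$ and index $z$ satisfies*

$$\Phi(z)+1-z\le\Gamma(b_x)\le\Gamma(\alpha z)+\ln z.\tag{13}$$

*If another critical vector has owner $x'$ and index $z'>z$, then*

$$\Gamma(b_x)-\Gamma(b_{x'})\ge\Phi(z)-\Phi(z')+z'-z.\tag{14}$$

*Proof of Lemma 6.* We use the identity

$$\Gamma(b_x)+z-1-\Phi(z)=\big[\xi-\Gamma(\alpha z)+\Gamma(\alpha)\big]+\big[\Theta(z)-\ln\lambda\big].\tag{15}$$

We show that each bracket is a nonnegative, nonincreasing function of $z$ that does not depend on the owner. This yields (14) and the left half of (13).

For the first bracket, put $T=\alpha z$. Differentiating (10), with $\ell_\pm\propto e^{-\tau_\pm/\varepsilon}$ and $d\tau_\pm/d\xi=\varepsilon\tau_\pm/(\tau_\pm-1)$, gives

$$\frac{dT}{d\xi}=-T+\frac{\alpha-T}{\ell_+-\ell_-}\Big(\frac{\ell_+\tau_+}{1-\tau_+}+\frac{\ell_-\tau_-}{\tau_--1}\Big)\ge-T+\frac{(\alpha-T)T}{1-T}=-\frac{\varepsilon T}{1-T}.$$

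Hence $d\Gamma(T)/d\xi\le1$. So the first bracket is nondecreasing in $\xi$, and it vanishes at $\xi=0$.

For the second bracket, put

$$\Lambda(\lambda)=\sum_xP_x\psi_-(b_x,\lambda),\qquad m(\lambda)=\sum_xP_x\ell_-(b_x,\lambda).$$

Then $\Lambda(1)=0$, $m(1)=1$ and $\Lambda'=1-m$. For a critical vector, $\Lambda=P_x(\psi_--\psi_+)$ and $\Lambda'=P_x(\ell_+-\ell_-)$. By (11), its index is therefore also a function of the slope alone:

$$z=1-\frac{\Lambda}{\lambda\Lambda'}=\frac1{1-m}\int_m^1\frac{\lambda(m')}{\lambda}\,dm',\tag{16}$$

where $\lambda(\cdot)$ is the inverse of $m(\cdot)$. In particular $z\ge1/\lambda$. Together with $\xi=\Gamma(\tau_+)\le\Gamma(\alpha z)$, this proves the right half of (13).

Now regard (16) as defining $z$ for every $\lambda>1$. From (9),

$$-\frac{\partial\ln\ell_-}{\partial\ln\lambda}=\frac{\tau_-}{\tau_--1},\qquad\frac{\partial\ell_-}{\partial(1/\lambda)}=\Big(\frac b{\tau_-}\Big)^{1/\varepsilon}\frac{\tau_-}{\tau_--1}.\tag{17}$$

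So $m$ is increasing and convex in $1/\lambda$, and $1/\lambda(m')$ is concave in $m'$. Bounding the latter by its tangent at $m$ in (16) gives

$$z\ge\frac{\ln(1+y)}{y},\qquad y=\frac{\Lambda'}{\lambda\Lambda''}.$$

The logarithmic mean is at most the power mean of order $1/2$ [11]. Thus $z\ge4/(1+\sqrt{1+y})^2$, that is, $y\ge4(1-\sqrt z)/z$. Differentiating (16),

$$-\frac{dz}{d\ln\lambda}=z-\frac{1-z}{y}\ge\frac{z(3-\sqrt z)}4\ge\frac{3z}{4+2\sqrt z}=-\frac1{\Theta'(z)}.$$

So $z$ strictly decreases in $\lambda$, and the second bracket is nondecreasing in $\lambda$. It tends to zero as $\lambda\downarrow1$. ∎

**Lemma 7.** *Let $0<\varepsilon\le1/2$.*

*(a) On $(0,1]$, $\Phi$ strictly decreases and then increases to $\Phi(1)=0$.*

*(b) If $\Phi(z)\le0$, then $\Gamma(\alpha z)+\ln z\le9\varepsilon$.*

*(c) $\Gamma(\vartheta(10\varepsilon))>9.5\,\varepsilon$.*

The proof is in Appendix B.

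### C. The Worst Weight Is Uniform

**Theorem 2.** *Let $n\ge e^{12}$ and $0<\rho\le1$. For every distribution $P$ on at most $n$ letters, there is a distribution $Q$ with the same support such that*

$$\operatorname{Ent}(P,w)\le k_n\big[M_1(Q,w)-M_\alpha(Q,w)\big]\quad\text{for all }w\ge0 .$$

*Proof of Theorem 2.* The function $\Gamma(\alpha z)+\ln z$ strictly decreases on $(0,1]$ and tends to infinity at zero. By Lemma 7(b), it equals $9.5\varepsilon$ at some $z_*$ with $\Phi(z_*)>0$. Lemma 7(a) then gives

$$\Phi(z)>\Phi(z')\quad\text{if }z\le z_*\text{ and }z<z'\le1.\tag{18}$$

Fix $b_0\in(1,\varepsilon k_n]$ with $\Gamma(b_0)<\Phi(z_*)$. Let $B(P)$ be the minimum of $\sum_xP_xb_x$ over admissible vectors with all $b_x\ge b_0$. This set is closed and, by Lemma 5(b), nonempty, so the minimum exists. By Lemma 5(a), it suffices to prove $B(P)\le\varepsilon k_n$.

**Step 1: $B$ attains its maximum.** Put $\tilde\varphi=\varphi-(\ell-1)$ and $\ell_0=e^{(b_0-1)/\varepsilon}>1$. We may replace $\varphi$ by $\tilde\varphi$ in (8). For $b\ge b_0$, the function $\tilde\varphi(b,\cdot)$ is nonpositive on $[0,\ell_0]$ and increasing on $[0,1]$.

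Let $P^i\to P$, let $(b_x)$ be optimal for $P$, and let $\eta>0$. Assign $b_x+\eta$ to the letters of $\operatorname{supp}P$. Assign $\max\{b_0,\vartheta(\varepsilon\ln(1/P^i_x))\}$ to the other letters of $\operatorname{supp}P^i$. These other letters have $\tilde\varphi\le0$ by Lemma 5(b), and their total cost tends to zero.

Suppose this assignment were inadmissible for infinitely many $i$. A limit of violating vectors would give $\ell$ on $\operatorname{supp}P$ with

$$\sum_xP_x\ell_x\le1,\qquad\max_x\ell_x\ge\ell_0,\qquad\sum_xP_x\tilde\varphi(b_x+\eta,\ell_x)\ge0 .$$

Then $\sum_xP_x\tilde\varphi(b_x,\ell_x)>0$. Raising the coordinates below $1$ toward $1$, until the mean is $1$, contradicts (8). Hence $B$ is upper semicontinuous and attains its maximum.

Let $P$ be a maximizer, with optimal vector $(b_x)$, and suppose that $B:=B(P)>\varepsilon k_n$. From now on, all letters lie in $\operatorname{supp}P$.

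**Step 2: optimality conditions.** Constraint (8) need only be imposed on the compact set where $\max_x\ell_x\ge\ell_0$. There it is smooth and convex in $(b_x)$ near the optimum, and it becomes strict when all $b_x$ increase. The multiplier rule for a compact family of constraints [8] gives finitely many active vectors $\ell^j$ and numbers $q_j>0$ such that each $b_x$ minimizes

$$b+\sum_jq_j\varphi(b,\ell^j_x)\quad\text{over }b\ge b_0.\tag{19}$$

There is at least one $j$, since $B>b_0$.

Each $\ell^j$ maximizes the left side of (8) over $L(P)$. Its coordinates are positive, because the slope at zero is infinite, so they have a common slope $\lambda_j$. Some coordinate is below $1$, so $\lambda_j>1$. Some coordinate is above $1$, and it must be a root $\ell_+$. Two coordinates cannot both lie in the strictly convex region at a maximum. Thus $\ell^j$ is critical.

Write $z_j$ for its index and $J_x$ for the set of $j$ owned by $x$. Put $r_j=q_j\lambda_j(\ell_+-\ell_-)>0$, evaluated at the owner.

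We also vary $P$. For $P'$ near $P$ with the same support, the vector $(P_x\ell_x^j/P'_x)_x$ belongs to $L(P')$. Therefore

$$B\ge B(P')\ge\sum_x\min_{b\ge b_0}P'_x\Big[b+\sum_jq_j\varphi\big(b,P_x\ell^j_x/P'_x\big)\Big],$$

with equality at $P'=P$. The minimizer in (19) is unique. By Danskin's theorem [4], the $x$-th term has derivative $b_x+\sum_jq_j[\varphi(b_x,\ell_x^j)-\lambda_j\ell_x^j]$ at $P_x$. These derivatives must be equal, and their $P$-average is $B-\sum_jq_j\lambda_j$. Hence

$$b_x-B+\sum_jq_j\big[\varphi(b_x,\ell^j_x)-\lambda_j(\ell^j_x-1)\big]=0.\tag{20}$$

For $b>1$, define

$$\Psi(b)=b-B+\sum_jq_j\psi_-(b,\lambda_j),\qquad V(b)=\frac{\varepsilon b\Psi'(b)-\Psi(b)}{b-1}.$$

Equation (20), the first-order condition for (19), and (11)–(12) give

$$\Psi(b_x)=\sum_{j\in J_x}r_j(1-z_j),\qquad V(b_x)\ge\sum_{j\in J_x}r_j,\tag{21}$$

with equality in the second relation if $b_x>b_0$.

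**Step 3: $V$ is strictly decreasing.** By (12), there is a constant $A$ with

$$V(b)=\frac A{b-1}-\alpha+\sum_jq_j\big(1-\lambda_j\ell_-(b,\lambda_j)\big).$$

Average the second relation of (21) over $P$, and use $\ell^j\in L(P)$. This gives

$$A\sum_x\frac{P_x}{b_x-1}\ge\alpha+\sum_jq_j(\lambda_j-1)>0,$$

so $A>0$. Moreover, $\ell_-=e^{(b-\tau_-)/\varepsilon}$ increases in $b$, since $\partial_b\tau_-=\Gamma'(b)/\Gamma'(\tau_-)<1$. The claim follows.

**Step 4: all $b_x$ are equal.** Suppose that $b_1=\max_xb_x>b_2$. Since $b_1>\varepsilon k_n$, Lemmas 2 and 7(c) give $\Gamma(b_1)>9.5\varepsilon$.

By (21) and Step 3, $V>0$ on $[b_2,b_1)$. So $b^{-1/\varepsilon}\Psi(b)$ strictly increases there. As $\Psi(b_2)\ge0$, we get $\Psi>0$ on $(b_2,b_1]$. In particular, $J_1\ne\emptyset$ and $V(b_1)>0$. On this interval,

$$\Big(\frac\Psi V\Big)'\ge\frac{\Psi'}V\ge\frac{b-1}{\varepsilon b}=\Gamma'(b).$$

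Let $z$ be the least index in $J_1$. By (21), $\Psi(b_1)/V(b_1)\le1-z$, so integration yields

$$\Gamma(b_1)-\Gamma(b_2)\le1-z-\frac{\Psi(b_2)}{V(b_2)}.\tag{22}$$

The right half of (13) gives $z\le z_*$. Its left half, with (22) and (18), gives

$$\Gamma(b_2)\ge\Phi(z)\ge\Phi(z_*)>\Gamma(b_0).$$

Thus $b_2>b_0$. Equality therefore holds in (21) for letter $2$, and $J_2\ne\emptyset$. If $z'$ is the largest index in $J_2$, then (22) implies

$$0<\Gamma(b_1)-\Gamma(b_2)\le z'-z .$$

But (14) and (18) give $\Gamma(b_1)-\Gamma(b_2)>z'-z$, a contradiction.

**Step 5: comparison with the uniform weight.** Now all $b_x=B>b_0$. By (21), every letter owns a critical vector. Take one whose owner has $P_x\ge1/n$, with roots $\ell_\pm$. Put

$$\theta=\frac{1-P_x}{(n-1)P_x}\le1,\qquad\ell'=1-\theta+\theta\ell_-,\qquad\ell=(\ell_+,\ell',\dots,\ell')\in L(U).$$

Concavity on $[0,1]$ gives $\varphi(B,\ell')\ge\theta\varphi(B,\ell_-)$, so $\sum_i\varphi(B,\ell_i)\ge0$. This says that $w_i=(B/\tau_i)^{1/\varepsilon}$ has $M_\alpha(U,w)\ge1$. Since $w_i^\alpha=w_i\tau_i/B$, Gibbs' inequality gives

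$$M_\alpha(U,w)\ge M_\alpha(U,w)^\alpha=M_1(U,w)-\frac\varepsilon{Bn}\sum_iw_i\ln\ell_i\ge M_1(U,w)-\frac\varepsilon B\operatorname{Ent}(U,w).$$

The vector $w$ is not constant, so (3) forces $B\le\varepsilon k_n$. This contradiction proves Theorem 2. ∎

## V. Bounds for Channels with $n$ Inputs

Let $\mathcal W_n(C)$ be the set of channels of capacity $C$ that have a capacity-achieving input supported on at most $n$ letters. It contains every channel of capacity $C$ with at most $n$ inputs, and also every one with at most $n$ outputs [6, Section 4.5].

Theorem 2 handles the linear part of $D_n$. For the curved part, we need the following lemma, proved in Appendix C.

**Lemma 8.** *If $n\ge e^{12}$ and $0<\rho\le1$, then the function $G$ of (4) satisfies $G'(\mu^*)\ge1$ at $\mu^*=H(\boldsymbol v_n(t^*))$.*

**Theorem 3.** *Let $n\ge e^{12}$, $0<\rho\le1$ and $0\le C\le\ln n$. Then*

$$\min_{W\in\mathcal W_n(C)}E_0(\rho,W)=E_n^*(\rho,C),$$

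*and an errors-and-erasures channel $W_n[t,\eta]$ attains the minimum.*

*Proof of Theorem 3.* Attainment was shown in Section II. Let $P$ achieve capacity on at most $n$ letters. Summing Theorem 2 over the columns of $W$ and using (1), we get $C\le k_n(1-e^{-E_0(\rho,W)})$. This settles the case $C\le c_n(t^*)$.

Suppose $C>c_n(t^*)$. Take $X\sim P$ and put $\mu=H(X|Y)$, so that $\mu\le\ln n-C<\mu^*$. By concavity and Lemma 8, $G(\mu)-\mu$ is nondecreasing on $[0,\mu^*]$. From (2), (4) and $H_\alpha(X)\ge H(X)=C+\mu$, we obtain

$$C_\alpha(W)\ge C+\mu-G(\mu)\ge\ln n-G(\ln n-C)=E_n^*(\rho,C)/\rho .\qquad∎$$

For smaller alphabets we have a weaker, explicit statement.

**Theorem 4.** *For all $n\ge2$, $\rho>0$ and $W\in\mathcal W_n(C)$,*

$$E_0(\rho,W)\ge-\ln\Big(1-\frac{C}{\ln n}\big(1-n^{-\rho/(1+\rho)}\big)\Big).$$

*For $\rho\le1$, this implies $E_0(\rho,W)\ge-\ln(1-C/k_{8n})$.*

*Proof of Theorem 4.* Let $P$ be as above. By Lemma 5(b), the vector $b_x=\vartheta(\ln P_x^{-\varepsilon})$ is admissible. Since $v\mapsto\vartheta(\ln v^\varepsilon)$ is increasing and concave, Jensen's inequality gives

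$$\sum_xP_xb_x\le\vartheta(\varepsilon\ln n)=\frac{\varepsilon\ln n}{1-n^{-\varepsilon}}.$$

Now sum Lemma 5(a) over the columns. The last assertion follows from Lemma 2, because $8>e^2$. ∎

**Theorem 5.** *For every sufficiently small $C>0$, there is a channel with three inputs and capacity $C$ such that $E_0(1,W)<E_3^*(1,C)$. Its cutoff rate is below that of every symmetric three-input channel of capacity $C$.*

*Proof of Theorem 5.* Let

$$f=\tfrac16(7,1,1),\qquad g=\big(K,\ K+\sqrt{2/3},\ K-\sqrt{2/3}\big),\qquad P=\big(\tfrac18,\tfrac7{16},\tfrac7{16}\big).$$

Fix a large $K$. For small $\eta>0$, let $W$ have the columns $\eta f^2$, $\eta g^2$ and $1-\eta f^2-\eta g^2$. We have $\operatorname{Ent}(P,f^2)=\frac7{48}\ln7$. As $K\to\infty$, we have $\operatorname{Ent}(P,g^2)\to2\operatorname{Var}_P(g)=\frac76$.

At order $1/2$, each term of (1) is the $Q$-variance of the square root of a column. For every $Q$,

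$$\operatorname{Var}_Q(f)+\operatorname{Var}_Q(g)\le(1-Q_1)\big(Q_1+\tfrac23\big)\le\tfrac{25}{36}.$$

The third column contributes $O(\eta^2)$, uniformly in $Q$. Now

$$\frac{36}{25}\Big(\frac{7\ln7}{48}+\frac76\Big)>2.088>3\ln2=k_3 .$$

So for large $K$ and all small $\eta$, we have $1-e^{-E_0(1,W)}<C/k_3\le D_3(C)$. The capacity is continuous in $\eta$ and tends to zero with it. Symmetric channels obey the opposite inequality by (4). ∎

The uniform-input *upper* bound on $E_0$ fails for every $n\ge3$. A noiseless channel on $n-1$ letters, with one input duplicated, has $E_0=\rho C$ and $C=\ln(n-1)$. Under a uniform input on $n$ letters, however, $I_\alpha=I_1$ forces all posteriors to be uniform on sets of one size $j$. Then $I_1=\ln(n/j)$, which cannot equal $\ln(n-1)$.

## VI. Applications

### A. Binary Inputs

**Corollary 1.** *Let $W$ be any binary-input channel, and choose a BSC and a BEC of the same Shannon capacity. For $-1<\rho\le1$,*

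$$E_0(\rho,\mathrm{BSC})\le E_0(\rho,W)\le E_0(\rho,\mathrm{BEC}).$$

*The same ordering holds at every rate for $E_{\rm r}$ and for the strong converse exponent $\sup_{-1<\rho\le0}\{E_0(\rho,\cdot)-\rho R\}$.*

*Proof of Corollary 1.* Apply Theorem 1 with one order equal to $1$. Within each of the two families, all Rényi capacities increase together. ∎

### B. The Least Reliable Channel of a Given Capacity

Let $E(R,W)$ denote the reliability function, that is, the optimal exponent of the block error probability.

**Corollary 2.** *Let $n\ge e^{12}$ and $0<R<C\le\ln n$. Then*

$$\min_{W\in\mathcal W_n(C)}E_{\rm r}(R,W)=\max_{0\le\rho\le1}\{E_n^*(\rho,C)-\rho R\},\tag{23}$$

*where $E_n^*(0,C)=0$. An errors-and-erasures channel, depending on $R$, attains the minimum. If $R>\partial_\rho E_n^*(1,C)$, then (23) also equals $\min_{W\in\mathcal W_n(C)}E(R,W)$.*

*Proof of Corollary 2.* Theorem 3 gives "$\ge$" in (23). Let $\rho^*$ maximize the right side. It is positive, because Theorem 4 gives $\liminf_{\rho\downarrow0}E_n^*(\rho,C)/\rho\ge C$.

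The function $E_n^*(\cdot,C)$ is the minimum of $E_0$ over the compact family of channels $W_n[t,\eta]$ of capacity $C$. At $\rho^*$ the minimizer $W^*$ is unique. By Danskin's theorem, $E_n^*(\cdot,C)$ and $E_0(\cdot,W^*)$ have the same derivative there, one-sided if $\rho^*=1$. Since $W^*$ is symmetric, $E_0(\cdot,W^*)$ is concave. So $\rho^*$ also maximizes $E_0(\rho,W^*)-\rho R$ on $[0,1]$, which proves (23).

If $R>\partial_\rho E_n^*(1,C)$, then $\rho^*<1$, and $\rho^*$ is a maximizer over all $\rho\ge0$. The sphere-packing bound [15] then gives $E(R,W^*)=E_{\rm r}(R,W^*)$. Every channel satisfies $E\ge E_{\rm r}$. ∎

At $\rho=1$, Theorem 3 and (5) give a closed form for the cutoff rate.

**Corollary 3.** *If $n\ge e^{12}$ and $W\in\mathcal W_n(C)$, then*

$$E_0(1,W)\ge-\ln\Big(1-\frac{(n-2)\,C}{n\ln(n-1)}\Big).$$

*Equality is attainable for every $C\le\frac{n-2}{n}\ln(n-1)$.*

## Appendix A: Proof of Lemma 4

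Assume $p=P_0\le q=P_1$, and put $c=\vartheta(\sigma\ln2)\in(\ln2,2\ln2)$. Let $N(t)$ be the left side of (6) at $\ell=(t/p,(1-t)/q)$. Define

$$J(v)=\frac{1-v^\sigma}\sigma=\int_v^1y^{\sigma-1}dy,\qquad\Delta(v)=\frac{\vartheta(\sigma\ln(1/v))-c}{\sigma},\qquad g=J\Delta .$$

Writing $a_0=c+\sigma\nu q$ and $a_1=c-\sigma\nu p$, we find

$$N(1)=g(p)+\nu q(1-J(p)),\qquad N(0)=g(q)-\nu p(1-J(q)).$$

By the properties of $\vartheta$, the function $\Delta$ is decreasing and convex, with $\Delta(1/2)=0$. So $\Delta(p)\ge-\Delta(q)\ge0$. Also $J(v)/(1-v)$ decreases, so $pJ(p)\ge qJ(q)$. Hence $pg(p)\ge-qg(q)\ge0$.

Since $J(q)<1$, we can choose $\nu\le0$ with $N(0)=0$. As $J(p)\ge J(q)$, it follows that $N(1)\ge g(p)+qg(q)/p\ge0$.

With this choice,

$$a_1=\frac{c-\ln(1/q)}{1-J(q)}>0,\qquad pa_0=\frac{q\ln(1/q)-c\,(J(q)-p)}{1-J(q)}.$$

If $\sigma<0$, then $a_0\ge c>0$. If $\sigma>0$, then $J(q)-p\le(1-\sqrt q)\ln(1/q)$ and $c(1-\sqrt q)<q$, so again $a_0>0$. Therefore, for some positive $K_0,K_1$,

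$$t(1-t)N''(t)=\frac1\sigma\big[1-K_0(1-t)t^{-\sigma}-K_1t(1-t)^{-\sigma}\big].$$

The right side is concave in $t$, so $\{N''\ge0\}$ is an interval.

We have $N(p)=N'(p)=0$. If $p$ lay outside that interval, then $N$ would be strictly concave from $p$ to one endpoint, and negative there. So $p$ lies in the interval, and $N\ge0$ on it. On the remaining intervals, $N$ is concave with nonnegative end values. ∎

## Appendix B: Proof of Lemma 7

(a) The function $z\Phi'(z)=-(1-z)/\varepsilon+(4+2\sqrt z)/3$ is strictly increasing. It is negative near $0$ and positive at $1$.

(b) Put $s=\ln(1/z)$ and $v=1-\sqrt z$. The hypothesis says

$$s-1+z\le\tfrac43\varepsilon(s+v),\tag{24}$$

which implies $s<5$. Write $s=2v+v^2+\omega$, where

$$\omega=\sum_{i\ge3}\frac{2v^i}i\ge\frac{8v^3}{12-9v}.$$

Expanding, and using $\omega\le5-2v-v^2$,

$$\begin{aligned}18(s-1+z)-(s+v)\big(3(1-z)+s+4v\big)&=\omega(18-15v+v^2-\omega)-v^3(6-2v)\\&\ge\omega(13-13v+2v^2)-v^3(6-2v)\\&\ge\frac{v^3(32-26v-2v^2)}{12-9v}\ge0 .\end{aligned}$$

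With (24), this gives $3(1-z)+s+4v\le24\varepsilon$. Also $\Gamma(\alpha)=\sum_{i\ge2}\varepsilon^{i-1}/i\le\varepsilon$. Hence

$$\Gamma(\alpha z)+\ln z=\Phi(z)+\Gamma(\alpha)+(1-z)+\frac{s+4v}3\le9\varepsilon .$$

(c) The function $\mathcal L(y)=\coth y-1/y=(\ln S)'(y)$ is concave on $[0,\infty)$, by the classical inequality $S(y)^3\ge\cosh y$. Thus

$$\Gamma(\vartheta(10\varepsilon))=5\Big[\mathcal L(5\varepsilon)+\int_0^1\mathcal L(5\varepsilon\theta)\,d\theta\Big]$$

is concave in $\varepsilon$ and vanishes at zero. At $\varepsilon=1/2$, it exceeds $2(4-\ln5)>4.75$, because $\vartheta(5)>5$. ∎

## Appendix C: Proof of Lemma 8

Take $P=U$, all $b_x=b=\varepsilon k_n$, and $\ell=n\boldsymbol v_n(t^*)$. Equality holds in (3) at $\ell$, and stationarity there reads $\tau_x=b\,(M_\alpha(U,\ell)/\ell_x)^\varepsilon$. By (7), $\ell$ is critical with slope $1/M_\alpha(U,\ell)>1$.

Use the notation $u,\tau_\pm,z$ of Section IV-B, and note that $m=\ell_-\ge1-t^*$. Differentiating the two entropies of $\boldsymbol v_n(t)$ gives

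$$G'(\mu^*)=\frac{\alpha}{\tau_++2u(1-t^*)}.$$

It suffices to prove $2m\le(\alpha-\tau_+)/u$.

By Lemma 2, $\vartheta(2u)=\tau_-\ge\vartheta(10\varepsilon)$, so $u\ge5\varepsilon$. Hence $\ln(1/\alpha)\le2\varepsilon\ln2\le0.28u$, and

$$\frac{\alpha-\tau_+}u\ge\frac{e^{-0.28u}-e^{-u}}u\ge0.72\,e^{-0.64u}.\tag{25}$$

Put $\nu=1-1/\tau_-$. By (17), $\lambda(m')/\lambda\ge(m/m')^\nu$ for $m\le m'\le1$. Then (16) and Jensen's inequality give $z\ge(2m/(1+m))^\nu$, that is,

$$m\le\frac1{2z^{-1/\nu}-1}.$$

We need two elementary estimates.

- We have $\nu\le3u/(3+2u)$. With $x=2u$, this is $(6+2x)e^{-x}\le6-4x+x^2$, which follows by comparing second derivatives.
- We have $\ln S(u)\ge u^2/(6+4u)$. For $u\le4$, use $S(u)\ge1+u^2/6$. For $u\ge4$, use $(\ln S(u))/u\ge(\ln S(4))/4>1/4$.

Since $z\le\tau_+/\alpha\le e^{-0.72u}/S(u)$, these estimates give

$$\frac1\nu\ln\frac1z\ge0.72+0.48u+\frac u6\ge0.72+0.64u .$$

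As $e^{0.72}>2.05$, we obtain $2m<0.65\,e^{-0.64u}$. Comparison with (25) finishes the proof. ∎
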